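# From Two Cycles to Many: Inverse-Ackermann Trade-offs in Adaptive Massively Parallel Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Adaptive Massively Parallel Computation (AMPC) model, one cycle can be told from two in $O(1)$ rounds and linear total space. We ask what it costs to label the components of a graph made of *many* cycles of unknown lengths. The answer involves the inverse Ackermann hierarchy $\lambda_1=\log$, $\lambda_2=\log^*,\dots$

With $n^\epsilon$ space per machine, we solve this problem and forest connectivity in $k+O(1/\epsilon)$ rounds and $O(n\lambda_k(n))$ total space. In linear space this gives $\alpha(n)+O(1/\epsilon)$ rounds, improving on $O(\log^* n)$. On cycles we prove a matching lower bound for *pointer-based* algorithms, which reach vertices only through pointers they have been given. Such algorithms need $\Omega(n\lambda_k(n))$ queries for any fixed number $k$ of rounds, and $\alpha(n)-O(1)$ rounds in linear space.

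We also solve connectivity in linear space in $O(\alpha(n))$ rounds on graphs excluding a fixed minor, and in $O(\log^* n)$ rounds on general graphs, improving on $2^{O(\log^* n)}$. All our algorithms are randomized and succeed with high probability.

## 1 Introduction

Systems such as MapReduce are usually studied in the Massively Parallel Computation (MPC) model. Following a long chain of pointers is believed to be expensive in this model. The 2-Cycle conjecture asserts that, with $n^\epsilon$ space per machine, $\Omega(\log n)$ rounds are needed to tell one cycle from two. Behnezhad, Dhulipala, Esfandiari, Łącki, Schudy and Mirrokni [1] let the machines query a read-only data store adaptively within a round. In the resulting AMPC model the problem takes $O(1)$ rounds.

Their results leave a small discrepancy. Their algorithms for 2-Cycle and list ranking use $O(n)$ total space. Their algorithm for *cycle connectivity*, which labels the components of an arbitrary union of cycles, uses $O(n\log n)$. A long cycle is hit by a sparse sample, and a list has a head. A short cycle of unknown length offers no such starting point, so it has to elect one.

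We study the cost of this election. For a natural class of algorithms, no constant number of rounds brings the cost down to linear, and we determine how it decreases with each additional round.

### 1.1 Our contribution

Figure 1 summarizes our results for linear total space. Here $\alpha$ is the inverse Ackermann function.

| Problem | This paper | Previous bound |
|---|---|---|
| Cycle and forest connectivity | $\alpha(n)+O(1)$ | $O(\log^* n)$ [3] |
| Cycle connectivity, lower bound | $\alpha(n)-O(1)$, pointer-based algorithms | $\Omega(1/\epsilon)$ [4] |
| Connectivity, fixed excluded minor | $O(\alpha(n))$ | $2^{O(\log^* n)}$ [3] |
| Connectivity, general graphs | $O(\log^* n)$ | $2^{O(\log^* n)}$ [3] |

*Figure 1: Round complexities with $O(m+n)$ total space and $O(n^\epsilon)$ space per machine, for constant $\epsilon$. Our upper bounds hold with high probability. In the last two rows, the guarantee of [3] is in expectation.*

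The first three rows come from trade-offs between rounds and space. For every fixed $k$, the query complexity of cycle connectivity for $k$-round pointer-based algorithms is $\Theta(n\lambda_k(n))$. Thus one round costs $\Theta(n\log n)$ queries and two rounds cost $\Theta(n\log^* n)$. The lower bound allows messages of unbounded size and $n^{1/3}$ bits of advice about the whole input. It does not cover unrestricted AMPC algorithms.

The closest earlier work is by Latypov, Łącki, Maus and Uitto [3], who first studied AMPC connectivity in linear space. On forests they obtain $O(k)$ rounds with $O(n\log^{(k)}n)$ space, where $\log^{(k)}$ is the $k$-th iterate of the logarithm. Our basic step on cycles is theirs: vertices draw random ranks, and those of highest rank survive. They use geometric ranks and enlarge the range of ranks as the graph shrinks. We cover all scales in the first round, with very coarse ranks, and use each later round to break the remaining ties.

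Beyond cycles we use truncated searches and edge sampling, as do [2, 3]; the sampling lemma is due to Karger, Klein and Tarjan [10]. For minor-free graphs the new ingredient is a linear bound on the cost of exploring Voronoi cells, proved by an exchange argument in the style of Clarkson and Shor [11]. For general graphs we avoid the branching recursion of [3].

Charikar, Ma and Tan [4] proved AMPC lower bounds without a pointer restriction, but these are constant for constant $\epsilon$. Lower bounds for restricted classes of MPC connectivity algorithms appear in [5, 6]. Our one-round case is an analogue of the $\Omega(n\log n)$ bound for leader election on rings [7]. The pointer restriction and the nested pigeonhole argument follow the pattern of other inverse-Ackermann lower bounds [8, 9].

### 1.2 Organization of the Paper

Section 2 defines the model and Section 3 collects notation and tools. Section 4 gives the algorithm for cycles and forests, and Section 5 proves the lower bound. Sections 6 and 7 treat minor-free and general graphs.

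## 2 The AMPC Model

The input is a graph with $n$ vertices and $m$ edges, and $\epsilon\in(0,1)$ is a constant. There are $T/S$ machines with space $O(S)$ each, where $S=n^\epsilon$ and $T$ is the *total space*. In round $r$, each machine makes $O(S)$ adaptive queries to a key-value store $\mathcal D_{r-1}$ and $O(S)$ writes to a store $\mathcal D_r$. Keys and values have $O(1)$ words. A connectivity algorithm must label the vertices so that two labels are equal exactly when the vertices lie in the same component.

### 2.1 Pointer-based algorithms

Our lower bound concerns the following class of algorithms on unions of directed cycles. The vertices have distinct names in $\{0,\dots,n-1\}$. Each vertex has a *record*, consisting of data and pointers to vertices. A pointer reveals the name of its target. Initially the record of $v$ holds its name and pointers to its predecessor and successor.

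In each round every vertex $v$ runs one *task*.

1. The task reads the record of $v$. At any time it *holds* a pointer to $v$ and all pointers in the records it has read.
2. It may repeatedly *query* a vertex to which it holds a pointer. The answer is the entire record of that vertex at the start of the round.
3. It ends by sending messages to any vertices to which it holds pointers. A message contains arbitrary data and any pointers the task holds. Messages are appended to the recipients' records in the order of the senders' names.

After the last round, every vertex outputs a function of its record. All decisions may also depend on $n$, on a shared random string, and on $\lfloor n^{1/3}\rfloor$ bits of *advice* chosen with knowledge of the whole input.

Only queries are charged. Record size, computation, writes and load balancing are free. Total space $T$ corresponds to $O(T)$ queries per round.

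The traversals and contractions in the cycle algorithms of [1, 3] and of Section 4 are of this kind, and the advice can supply global statistics of the input. The class excludes forging a pointer from a name. It also excludes exchanging data between components, other than through the advice.

## 3 Preliminaries

Logarithms are binary. An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice. We put $\delta=\epsilon/100$.

**The Ackermann hierarchy.** Let $A_1(j)=2^j$. For $k\ge2$ let
$$A_k(0)=1,\qquad A_k(j+1)=A_{k-1}(A_k(j)).$$
Define $\lambda_k(x)=\min\{j\ge0:A_k(j)\ge x\}$ and $\alpha(n)=\min\{k:\lambda_k(n)\le3\}$. Induction gives
$$A_k(j)\ge2^j,\qquad A_k(j+1)\ge2A_k(j),\qquad A_{k+1}(j)\ge A_k(j),\qquad A_{k+1}(3)=A_k(4).$$

**Bounded differences.** Let $f$ depend on $N$ independent variables, or on a uniformly random permutation of $N$ elements. Suppose that changing one variable, or swapping two elements, changes $f$ by at most $\Lambda$. Then [12]
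$$\Pr[|f-\mathbb Ef|\ge s]\le2\exp\big(-\Omega(s^2/(N\Lambda^2))\big).$$

**Scheduling.** We describe an AMPC round as a set of tasks. The *cost* of a task is its number of queries and writes. Suppose that each task costs at most $n^{\epsilon/2}$ and that the total cost is $O(T)$. Assign the tasks to machines at random, independently of all other choices. By a Chernoff bound, every machine has load $O(S)$ w.h.p. It therefore suffices to bound the largest cost and the total cost.

Copying the graph to the next store has linear cost. Sorting takes $O(1/\epsilon)$ rounds and linear space [13]. Hence so does contracting vertex classes and removing loops and parallel edges. During contractions we maintain the map from original to current vertices. Random real priorities are represented by $O(\log n)$ bits, which determine their order w.h.p.

We finish off small graphs with the following result, padding with isolated vertices if necessary.

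**Proposition 3.1** ([2, Theorem 1]). *Connectivity can be solved w.h.p. in $O(1)$ AMPC rounds with $O(m+n\log^2n)$ total space.*

## 4 Warm-up: Cycle and Forest Connectivity

It suffices to treat directed cycles. Replace every edge by two arcs. Let the successor of the arc $(u,v)$ be $(v,w)$, where $w$ follows $u$ cyclically in the adjacency list of $v$. A tree becomes one directed cycle, its Euler tour [14], and a vertex takes the label of any outgoing arc. An undirected cycle becomes two directed cycles, and a vertex takes the smaller label of its two outgoing arcs. Isolated vertices label themselves.

Long cycles are handled by sampling, as in [1].

**Lemma 4.1.** *Consider directed cycles with $N=O(n^2)$ vertices in total. In $O(1/\epsilon)$ rounds and $O(N+n)$ space we can w.h.p. label a set of cycles that includes all cycles longer than $n^{2\delta}$.*

*Proof.* Sample each vertex with probability $n^{-\delta}$. W.h.p. there are $O((N+n)n^{-\delta})$ samples, and any $n^{2\delta}$ consecutive vertices include one. Each sample walks to the next sample and claims the vertices it passes, at total cost $O(N)$.

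The samples then perform pointer jumping with $\lceil n^\delta\rceil$ jumps per round, keeping the least name seen. After $O(1/\delta)$ rounds each knows the least sample on its cycle. The claimed vertices copy this label. ∎

**Corollary 4.2.** *In a rooted forest with $N=O(n^2)$ vertices, every vertex can learn its root w.h.p. in $O(1/\epsilon)$ rounds and $O(N+n)$ space.*

*Proof.* Apply Lemma 4.1 to the Euler tours. The root of a labelled tour writes its name under that label. The root of any other tour walks around it. ∎

The remaining cycles elect a leader. For $i\ge2$, an *$i$-rank* is a random value in $\{j\ge0:A_i(j)<n\}$ such that $\Pr[\text{rank}\ge j]=1/A_i(j)$ for every $j$ in this set. A *$1$-rank* is a uniformly random real in $[0,1]$.

> **Algorithm 1.** Elect$(G,k)$
>
> 1. Make every vertex $v$ a candidate, and let $\mathrm{next}(v)$ be its successor.
> 2. For $i=k,k-1,\dots,1$:
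>    - (a) Every candidate draws an independent $i$-rank.
>    - (b) In parallel, every candidate $v$ follows next pointers until it reaches a candidate $u$ whose rank is at least its own, possibly $u=v$. It eliminates the candidates strictly between, and sets $\mathrm{next}(v):=u$.
> 3. The remaining candidate of each cycle walks around the original cycle and labels it.

In each iteration the survivors on a cycle are exactly its candidates of maximum rank, and their new pointers again form a cycle. There are no ties when $i=1$, so one candidate remains. This last iteration is the $O(n\log n)$ procedure of [1].

The next lemma shows that each iteration eliminates enough candidates to pay for the following one, whatever the length of the cycle.

**Lemma 4.3.** *Let $i\ge2$ and $1\le\ell\le n$. Among $\ell$ independent $i$-ranks, let $\ell'$ be the number that attain the maximum. Then, with a constant independent of $i$,*
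$$\sum_{j\ge0}\min\{1,\ell/A_i(j)\}\le\lambda_i(\ell)+2\qquad\text{and}\qquad\mathbb E[\ell']\cdot\lambda_{i-1}(\ell)=O(\ell).$$

*Proof.* Write $a_j=A_i(j)$ and $h=\lambda_i(\ell)$. The first bound holds because $a_h\ge\ell$ and $a_{j+1}\ge2a_j$.

For the second bound we may assume $\ell\ge2$, so that $h\ge1$. We split $\mathbb E[\ell']$ according to rank. Since $\ell\le a_h=A_{i-1}(a_{h-1})$, we have $\lambda_{i-1}(\ell)\le a_{h-1}$. In expectation, $\ell/a_{h-1}$ ranks are at least $h-1$. These contribute at most $\ell$ to the product.

Now let $j\le h-2$ and $z_j=\ell/a_{j+1}>1$. The expected number of maxima of rank $j$ is at most
$$\frac{\ell}{a_j}\Big(1-\frac1{a_{j+1}}\Big)^{\ell-1}\le\frac\ell{a_j}e^{-z_j/2}.$$
We have $A_{i-1}(a_j)=a_{j+1}$, and $A_{i-1}$ at least doubles at each step. Thus $\lambda_{i-1}(\ell)\le a_j+\lceil\log z_j\rceil\le a_j(2+\log z_j)$. These ranks therefore contribute at most $\ell\sum_j(2+\log z_j)e^{-z_j/2}$. This is $O(\ell)$ because $z_{j-1}\ge2z_j$. ∎

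**Lemma 4.4.** *On a cycle of length $\ell\le n$, iteration $k$ has expected cost $O(\ell(\lambda_k(\ell)+2))$. Every later iteration has expected cost $O(\ell)$.*

*Proof.* Suppose that $\ell_i$ candidates enter iteration $i$. Candidates of equal rank traverse disjoint pointers. For $i\ge2$, rank $j$ occurs with probability at most $\min\{1,\ell_i/A_i(j)\}$. So the expected cost, given $\ell_i$, is $O(\ell_i(\lambda_i(\ell_i)+2))$. The same holds for $i=1$, where a walk has at least $s\le\ell_1$ steps with probability $1/s$.

For $i<k$, Lemma 4.3 gives $\mathbb E[\ell_i\lambda_i(\ell_i)]\le\mathbb E[\ell_i\lambda_i(\ell_{i+1})]=O(\mathbb E[\ell_{i+1}])=O(\ell)$. ∎

**Theorem 1.** *For $1\le k\le\alpha(n)$, cycle connectivity and forest connectivity can be solved w.h.p. in $k+O(1/\epsilon)$ AMPC rounds with $O(n\lambda_k(n))$ total space. In particular, $\alpha(n)+O(1/\epsilon)$ rounds suffice with $O(n)$ total space.*

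*Proof.* Apply Lemma 4.1, and run Algorithm 1 on the unlabelled cycles. An iteration takes one round, since a candidate can write its next rank along with its new pointer. A task costs $O(n^{2\delta})$. Different cycles are independent, and each costs $O(n^{4\delta})$ per round. By bounded differences, the cost of each round is w.h.p. within $n$ of its expectation, which Lemma 4.4 bounds. ∎

As a pointer-based algorithm, Algorithm 1 needs only $k$ rounds. Ranks are computed from names and shared randomness, and Step 3 is done by the candidate that returns to itself in the last iteration. For fixed $k$ it makes $O(n\lambda_k(n))$ queries in expectation.

## 5 A Lower Bound for Cycle Connectivity

This section shows that Algorithm 1 is optimal among pointer-based algorithms, up to a factor polynomial in $k$.

**Theorem 2.** *There is a constant $\gamma$ with the following property. Let $k,c,n$ be positive integers with $\lambda_k(n)>\gamma ck^4$. Then there is a union of cycles $G$ on $n$ vertices such that, under a uniformly random naming, every $k$-round pointer-based algorithm has probability at most $1/n$ of labelling $G$ correctly with at most $cn$ queries in total.*

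We measure how often tasks cross each distance scale. A correct algorithm must cross every scale in some round. If the earlier rounds rarely cross a range of scales, they leave few shortcuts there, and the next round pays separately for each scale of that range that it crosses. Some subrange is therefore rarely crossed in that round too. Repeating this $k$ times gives a contradiction.

Until the end of the proof we fix the advice and the random string. We may assume that no task queries a vertex twice, and that the algorithm is defined on all possible records. Since $n>2^\gamma$, we may also assume that $n$ is large. Put
$$K=64k,\qquad\eta=K^{-2},\qquad t_j=4\cdot2^j,\qquad L_j=K2^j.$$
We consider only scales $j\ge0$ with $L_j\le n^{1/10}$. We call the successor direction *right*.

**Truncated executions.** The execution $\mathcal A_j$ follows the algorithm, except that a task is *aborted* as soon as it holds a pointer to a vertex at distance more than $t_j$ from its own. An aborted task sends nothing.

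Consider a cycle of length at least $L_j$. In $\mathcal A_j$, tasks read and send within distance $t_j$, and stored pointers have length at most $2t_j$. By induction on $r\le k$, the round-$r$ task of $v$ and the record of $v$ after round $r$ are determined by the names within distance $2rt_j+1\le9k2^j$ of $v$. The rule that determines them does not depend on the length of the cycle.

A *$j$-block* is a set of $2^j$ consecutive vertices. Its *window* consists of the at most $19k2^j$ vertices within distance $9k2^j$ of it. The window determines the behavior of the block in $\mathcal A_j$.

We calculate with independent uniform names. If a window contains a repeated name, we declare its events false and its outputs $\bot$. We never consider more than $2n^{1/10}$ vertices at once in this way. Hence passing from independent names to distinct random names changes a probability by at most $1/20$.

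Let $x_r(j)$ be the probability, under independent names, that some round-$r$ task of a given $j$-block is aborted in $\mathcal A_j$. Let $X_r[a,b]=\sum_{j=a}^bx_r(j)$. Finally, let $q(b)$ be the expected number of queries per vertex in the real execution on a cycle of length $L_b$ with distinct random names.

**Lemma 5.1.** *Suppose that $x_r(j)\le\eta$ for all $r\le k$. Then the algorithm labels two cycles of length $L_j$, with distinct random names, correctly with probability at most $1/2$.*

*Proof.* The cycles consist of $2K$ blocks, so $\mathcal A_j$ aborts a task with probability at most $2Kk\eta=1/32$. If it aborts none, it equals the real execution.

Take antipodal vertices $u,v$ on one cycle and a vertex $w$ on the other. Their outputs in $\mathcal A_j$ depend on disjoint sets of names, so they are independent and identically distributed. The three events that one specified pair agrees and the third output differs are disjoint and equally likely. Correctness requires one particular such event. The success probability is thus at most $1/3+1/32+1/20<1/2$. ∎

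The main step is the following lemma.

**Lemma 5.2.** *Let $a\le b$ and $r\le k$. If $X_s[a,b]\le\eta$ for all $s<r$, then $X_r[a,b]\le32L_a(q(b)+1)$.*

To prove it, take a cycle of length $L_b$ and partition it into $j$-blocks for each $j\in[a,b]$, with the partitions nested. Call a vertex $u$ *clean* if, for every $j\in[a,b]$, the execution $\mathcal A_j$ aborts no task within distance $L_j$ of $u$ before round $r$.

**Claim 5.3.** *Let $u$ be clean.*

1. *For every $j\in[a,b]$, the execution $\mathcal A_j$ and the real execution have the same tasks and records within distance $L_j/2$ of $u$, up to the end of round $r-1$.*
2. *Suppose that after round $r-1$ the real record of $x$ holds a pointer to $y$, and that $u$ lies on a shortest arc from $x$ to $y$. Then this arc has length at most $2t_a$.*

*Proof.* For $j=b$, no task on the cycle is aborted before round $r$, so the two executions agree everywhere.

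For $j<b$ we compare $\mathcal A_j$ with $\mathcal A_{j+1}$. Suppose that their records agree within distance $\rho\le L_j$ of $u$ at the start of a round $s<r$. A task within distance $\rho-t_j$ is not aborted in $\mathcal A_j$ and reads only agreeing records. It therefore runs identically in $\mathcal A_{j+1}$. In both executions, records within distance $\rho-t_j-t_{j+1}$ receive messages only from such tasks. So the radius of agreement starts at $L_j$ and loses at most $3kt_j\le L_j/2$ in total. Downward induction on $j$ proves part 1.

For part 2, initial pointers have length one. Any other pointer was sent by a task, of some vertex $v$, that held pointers to both $x$ and $y$. Let $\rho$ be the largest distance from $v$ to the target of a pointer held by this task. The arc has length at most $2\rho$, and $u$ is within distance $2\rho$ of $v$. Also $\rho\le t_b$, because $\mathcal A_b$ aborts nothing before round $r$.

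If $\rho>t_a$, choose $j\in[a,b-1]$ with $t_j<\rho\le t_{j+1}$. Then $v$ is within distance $16\cdot2^j\le L_j/2$ of $u$. By part 1 the task runs identically in $\mathcal A_j$, where it is not aborted. This contradicts $\rho>t_j$. ∎

*Proof of Lemma 5.2.* An abort is caused by a pointer that lies too far to the right or too far to the left. Define $y_j$ as $x_r(j)$, but counting only aborts to the right. Exchanging the directions if necessary, we have $Y:=\sum_{j=a}^by_j\ge X_r[a,b]/2$. The lemma is immediate if $Y<16K$, so assume $Y\ge16K$.

For a vertex $u$, consider the $j$-block two positions to the left of the $j$-block containing $u$. Let $f_j(u)$ indicate that $\mathcal A_j$ aborts a round-$r$ task of this block to the right. Put $W(u)=\sum_{j=a}^bf_j(u)$.

*Many vertices are clean and have large $W$.* Choose $u$ uniformly and the names independently. Then $\mathbb EW(u)=Y$.

Fix $i<j$ and a $j$-block $B$. The function $f_j$ is constant on $B$. The average of $f_i$ over $B$ is an average of $2^{j-i}$ indicators of mean $y_i$. The window of each meets at most $38k\le K$ of their windows, so the average has variance at most $Ky_i2^{i-j}$. By Cauchy–Schwarz,
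$$\operatorname{Cov}(f_i(u),f_j(u))\le\sqrt{Ky_iy_j2^{i-j}}\le\tfrac12\sqrt K\,2^{(i-j)/2}(y_i+y_j).$$
Summing gives $\operatorname{Var}W(u)\le(1+5\sqrt K)Y\le KY$. By Chebyshev's inequality, $\Pr[W(u)<Y/2]\le4K/Y\le1/4$.

The vertices within distance $L_j$ of $u$ meet at most $3K$ of the $j$-blocks. So $u$ fails to be clean with probability at most $3K\sum_{s<r}X_s[a,b]\le3Kk\eta<1/20$. Under distinct random names we conclude that
$$\Pr[u\text{ is clean and }W(u)\ge Y/2]\ge1/2.\tag{1}$$

*Such vertices force many reads.* Let $u$ be clean with $f_j(u)=1$, and let $v$ be the vertex of a witnessing task. Then $u$ lies to the right of $v$, at a distance strictly between $2^j$ and $3\cdot2^j$. Until its abort, the task reads only records within distance $7\cdot2^j$ of $u$. By Claim 5.3(1), the real round-$r$ task of $v$ makes the same reads.

The task obtains a pointer beyond $u$. Consider the first record it reads that has a pointer to $u$ or to the right of $u$. This record belongs to a vertex $x$ to the left of $u$, and the pointer has length at most $2t_j\le L_b/8$. By Claim 5.3(2), $u$ is among the $2t_a$ vertices following $x$. Charge $u$ to this read.

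A given $v$ is a witness for at most two values of $j$, so $u$ is charged to at least $W(u)/2$ distinct reads. Each read is charged by at most $2t_a$ vertices. Including each task's read of its own record, round $r$ has at most $q(b)+1$ expected reads per vertex. By (1),
$$q(b)+1\ge\frac12\cdot\frac Y4\cdot\frac1{2t_a}=\frac Y{64\cdot2^a}.$$
Thus $X_r[a,b]\le2Y\le32L_a(q(b)+1)$. ∎

**The hard graph.** Let $D=128cK^4$, and choose $\gamma$ so that $\gamma ck^4\ge20D$. Define $g_0(a)=a+1$. Let $g_i(a)$ be the result of applying $g_{i-1}$ repeatedly, $D4^a$ times, starting from $a$.

Call $[a,g_i(a)-1]$ an *$i$-interval*. For $i\ge1$ it splits into $D4^a$ consecutive $(i-1)$-intervals, its *children*. Starting from $[0,g_k(0)-1]$, this gives a tree of intervals whose leaves are single scales.

**Lemma 5.4.** *If $\lambda_k(n)>20D$, then $L_j\le n^{1/10}$ for every $j<g_k(0)$.*

*Proof.* Write $A^{(s)}$ for the $s$-fold iterate of $A$. We first show that $g_i(a)\le A_i^{(3)}(z)$ whenever $i\ge1$ and $z\ge\max\{a,D\}$. Put $J=D4^a$, and note that $z+3J\le2^{2^z}$. This settles $i=1$. For $i\ge2$, induction gives
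$$g_i(a)\le A_{i-1}^{(3J)}(z)\le A_i(z+3J)\le A_i^{(3)}(z).$$

Let $g=g_k(0)$. Since $g\ge D$, we have $L_j^{10}\le2^{20g}$. If $k=1$, this equals $A_1(20D)$. If $k\ge2$, then $g\le A_{k-1}^{(3D)}(D)\le A_k(4D)$, and so $2^{20g}\le2^{2^g}\le A_k(4D+2)$. In both cases $L_j^{10}\le A_k(20D)<n$. ∎

For every interval $[a,b]$ in the tree, the graph $G$ has $\lfloor n/(L_aL_b)\rfloor$ cycles of length $L_b$. Since $n/(L_aL_b)\ge n^{4/5}$, these cycles have between $n/(2L_a)$ and $n/L_a$ vertices in total. Intervals of the same depth have distinct left endpoints, so at most $2(k+1)n/K\le n/16$ vertices are used. The remaining vertices form one more cycle.

*Proof of Theorem 2.* With the advice and randomness fixed, the execution on a cycle depends only on the names on that cycle. There are two cases.

Suppose first that $q(b)>3cL_a$ for some interval $[a,b]$ in the tree. The cycles of this interval then make more than $3cn/2$ queries in expectation. Swapping two names changes their number of queries by at most $2kL_b^2\le2n^{3/10}$. By bounded differences, the algorithm stays within $cn$ queries with probability $\exp(-\Omega(n^{2/5}))$.

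Otherwise we descend the tree. Suppose that we have reached a $(k-r+1)$-interval $[a,b]$ with $X_s[a,b]\le\eta$ for all $s<r$. This holds at the root, with $r=1$. By Lemma 5.2,
$$X_r[a,b]\le128cL_a^2=\eta D4^a.$$
So one of the $D4^a$ children has $X_r\le\eta$, and it inherits the bounds for earlier rounds. After $k$ steps we reach a scale $j$ with $x_r(j)\le\eta$ for all $r\le k$.

The graph contains $\Omega(n^{4/5})$ disjoint pairs of cycles of length $L_j$. By Lemma 5.1, each pair is labelled correctly with probability at most $1/2$. Swapping two names affects at most two pairs. So all pairs are correct with probability $\exp(-\Omega(n^{3/5}))$.

In both cases the success probability is $\exp(-\Omega(n^{2/5}))$. Take a union bound over the at most $2^{n^{1/3}}$ advice strings, and average over the random string. ∎

**Corollary 5.5.** *A pointer-based algorithm that solves cycle connectivity with constant probability and $O(n)$ queries per round needs $\alpha(n)-O(1)$ rounds.*

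*Proof.* If it uses $k$ rounds, Theorem 2 with $c=O(k)$ gives $\lambda_k(n)=O(k^5)$. Choose a constant $s\ge2$ with $\lambda_k(n)\le2^{k+s}$. Since $A_{i+1}(3)=A_i(4)\ge2A_i(3)$, we have $A_i(3)\ge2^{i+2}$. Hence
$$A_{k+s}(3)=A_{k+s-2}\big(A_{k+s-1}(3)\big)\ge A_k(2^{k+s})\ge n,$$
and $\alpha(n)\le k+s$. ∎

## 6 Connectivity in Minor-Free Graphs

In this section the input excludes a fixed minor. By Mader's theorem [15], there is a constant $d$ such that every simple minor of the input with $\ell$ vertices has at most $d\ell$ edges. Hidden constants may depend on $d$ and $\epsilon$.

On a cycle, the walks between consecutive samples partition the vertices at linear cost, for every sampling rate. We need a substitute for these walks.

### 6.1 Exploring Voronoi cells

Give the edges distinct weights and sort each adjacency list by weight. Let $R$ be a nonempty set of *terminals* in a connected graph. From a vertex $u$, run Prim's algorithm until it first reaches a terminal. Let $P_R(u)$ be the set of vertices reached, including $u$ and that terminal. The *cell* of a terminal $z$ consists of the vertices whose runs end at $z$.

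Each edge chosen by such a run is the lightest edge leaving a set without terminals. It therefore belongs to the minimum spanning tree of the graph with $R$ contracted to one vertex. This tree corresponds to a forest $F_R$ with one terminal in each component. The cells are exactly these components. In particular, cells are connected, and $P_R(u)$ lies in the cell of $u$. Adding terminals only shortens the runs, so it refines the cells.

> **Algorithm 2.** Voronoi$(G,R)$
>
> Every terminal $z$ runs the following task and caches all its queries.
>
> 1. Accept $z$.
> 2. For every neighbor $u$ of an accepted vertex, run Prim's algorithm from $u$. Accept $u$ if the run ends at $z$.
> 3. Label all accepted vertices with $z$.

Since cells are connected, each task finds its whole cell. It also explores parts of adjacent cells, and we must bound this overlap.

**Lemma 6.1.** *Consider a connected simple minor of the input with $\ell$ vertices. Let $R$ consist of a fixed set $R_0$ and of each other vertex independently with probability $p$. Then Algorithm 2 has expected cost $O(\ell+|R_0|/p)$. If $R_0=\emptyset$, the expected cost is $O(\ell\min\{1,p\ell\})$.*

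*Proof.* Let $U_z$ be the union of the sets $P_R(u)$ over all $u$ in or adjacent to the cell of $z$. The task of $z$ reads prefixes of the adjacency lists of vertices in $U_z$. Every entry it reads, except possibly the last of each list, is an edge inside $U_z$. By sparsity, the task costs $O(|U_z|)$. We therefore count the pairs $(z,w)$ with $w\in U_z$.

For $w\in R$, let $\deg_R(w)$ be the number of cells adjacent to the cell of $w$. Contracting the cells gives a minor, so $\sum_{w\in R}\deg_R(w)\le2d|R|$. A terminal $w$ lies in at most $1+\deg_R(w)$ sets $U_z$. Terminals thus account for $O(\ell)$ pairs.

Now let $w\notin R$. Suppose that $w\in U_z$ and that $w$ is outside the cell of $z$. Then $w\in P_R(u)$ for some $u$ adjacent to that cell. If we make $w$ a terminal, $u$ joins the cell of $w$, and the cell of $z$ is unchanged. Hence $w$ lies in at most $1+\deg_{R\cup\{w\}}(w)$ sets $U_z$.

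For $w\notin R_0$, this degree is independent of whether $w\in R$. Therefore
$$\sum_{w\notin R_0}\mathbb E\big[\deg_{R\cup\{w\}}(w)\big]=\frac1p\,\mathbb E\sum_{w\in R\setminus R_0}\deg_R(w)\le\frac{2d\,\mathbb E|R|}p\le2d\Big(\ell+\frac{|R_0|}p\Big).$$
This proves the first bound. For the second, note also that the cost is always $O(\ell|R|)$. ∎

### 6.2 Small and large components

**Lemma 6.2.** *Let $k\le\alpha(n)$. If all components have at most $n^{2\delta}$ vertices, they can be labelled w.h.p. in $O(k)$ rounds and $O(n\lambda_k(n))$ space.*

*Proof.* For $i=k,\dots,2$, draw $i$-ranks. For all $j$ in parallel, run Algorithm 2 with the vertices of rank at least $j$ as terminals. Every vertex keeps the label it received for the largest $j$. Contract the resulting cells. Each component becomes a minor with one vertex for each of its vertices of maximum rank.

For $i=1$, every vertex draws a $1$-rank and runs Prim's algorithm until it meets a higher rank. The vertex that meets none labels its component.

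Suppose that a component has $\ell_i$ vertices in iteration $i$. Its expected cost in that iteration is $O(\ell_i(\lambda_i(\ell_i)+2))$. For $i\ge2$ this follows from Lemmas 6.1 and 4.3. For $i=1$ it follows from the harmonic sum, since a run that reaches $s$ vertices costs $O(s)$. The numbers $\ell_i$ evolve exactly as on a cycle, so the bounds of Lemma 4.4 hold.

Components are independent, and each costs $O(n^{5\delta})$ per iteration. Bounded differences gives the claim w.h.p. ∎

In a large component, a cell of a random sample may be too big for one task. A few additional terminals prevent this.

**Lemma 6.3.** *Suppose that all degrees are at most $n^\delta$. In $O(1)$ rounds and $O(n)$ space we can w.h.p. find a set $R_0$ of $O(n^{1-\delta})$ terminals such that every cell has at most $n^{8\delta}$ vertices, and every component without terminals has at most $n^{2\delta}$ vertices.*

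*Proof.* Sample a set $X$ at rate $n^{-\delta}$. The order in which a Prim run visits vertices does not depend on $X$. So w.h.p. every run reaches $X$, or exhausts its component, within $n^{2\delta}$ vertices. Root the trees of $F_X$ at their terminals. Every path to a root then has at most $n^{2\delta}$ vertices.

Sample an independent set of vertices $Y$ at rate $n^{-2\delta}$. Every $y\in Y$ runs Prim's algorithm and, if it reaches $X$, marks its path to the root. This costs $O(n)$ in total. Let $R_0$ consist of $X$ and all vertices with at least two marked children, which we find by sorting. Then $|R_0|\le|X|+|Y|$.

W.h.p. every unmarked vertex of $F_X$ has fewer than $n^{3\delta}$ descendants, since none of them is in $Y$. In a component of $F_X-R_0$, the marked vertices form at most one downward path. Such a component therefore has at most $n^{2\delta}(1+n^\delta n^{3\delta})\le2n^{6\delta}$ vertices.

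A run that stops at $R_0$ uses only edges of $F_X$. So the cell of $z\in R_0$ is contained in $z$ together with the at most $n^\delta$ adjacent components of $F_X-R_0$. Its size is at most $1+2n^{7\delta}\le n^{8\delta}$. ∎

> **Algorithm 3.** MinorFreeConnectivity$(G,k)$
>
> 1. Set aside the vertices of degree more than $n^\delta$. Let $G'$ be the remaining graph.
> 2. Compute $R_0$ in $G'$ by Lemma 6.3. Obtain $R$ by adding each vertex with probability $n^{-\delta}$, and run Voronoi$(G',R)$.
> 3. Label the components of $G'$ without terminals by Lemma 6.2. Merge each into an adjacent high-degree vertex. If it has none, output it as a component of $G$.
> 4. Contract the cells, and apply Proposition 3.1 to what remains of $G$.

**Theorem 3.** *For $1\le k\le\alpha(n)$, connectivity in graphs excluding a fixed minor can be solved w.h.p. in $O(k)$ AMPC rounds with $O(n\lambda_k(n))$ total space. In particular, $O(\alpha(n))$ rounds suffice with $O(n)$ total space.*

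*Proof.* Algorithm 3 merges only connected vertices, so it is correct. The graph in Step 4 has one vertex for each terminal and each high-degree vertex, which is $O(n^{1-\delta})$ in total. That step therefore uses $O(n)$ space. It remains to analyze the call to Algorithm 2 in Step 2.

Fix $R_0$. By Lemma 6.1 the expected cost is $O(n)$. Call the cells of $R_0$, and the components of $G'$ disjoint from $R_0$, *regions*. A region has at most $n^{8\delta}$ vertices and at most $n^{9\delta}$ adjacent regions.

A task stays within its own region and the adjacent ones, so it costs $O(n^{17\delta})$. For the same reason, the sampling decision of one vertex affects $O(n^{17\delta})$ tasks. It changes the total cost by $O(n^{34\delta})$. Since $68\delta<1$, bounded differences shows that the total is $O(n)$ w.h.p. ∎

Unions of cycles are planar, so Corollary 5.5 applies in particular to planar inputs.

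## 7 Connectivity in General Graphs

Lemma 6.1 relies on sparse minors, and we do not obtain $O(\alpha(n))$ rounds for general graphs. We show instead that one phase of $O(1)$ rounds raises the available space per vertex from $B$ to $2^{\sqrt B}$, up to $\log^2n$. The phase samples edges, but it never computes all components of the sample.

Let $N=256(m+n)$. We use a version of the truncated search of [2, 3].

**Lemma 7.1.** *Consider a graph with at most $N$ vertices and $e\le N$ edges, and let $2\le t\le2\log^2n$ be an integer. In $O(1)$ rounds and $O(N+e\log t)$ space we can w.h.p. partition its vertices into classes, each contained in a component. At most $2e/t+N/\log^4n$ classes are marked* open, *and every other class is an entire component.*

*Proof.* Isolated vertices form their own classes. Replace every other vertex by a path with one copy for each incident edge. This gives $2e$ copies, of degree at most three.

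Every copy draws a random priority and runs a breadth-first search in a fixed order. If it meets a higher priority, it stops and points to that copy. If it first sees $t$ copies, counting itself, it becomes an *open root*. If it exhausts its component before either event, it becomes a *closed root*. Each copy finds its root by Corollary 4.2, and each vertex joins the class of the root of its first copy.

A component with fewer than $t$ copies has a single root, which is closed. All roots of other components are open. A search has expected cost $O(\log t)$ and produces an open root with probability at most $1/t$.

For concentration we bound the number of searches that can visit a copy $u$, by a halving argument as in [16]. Say that $v$ *sees* $u$ if the ball of radius $\operatorname{dist}(v,u)-1$ around $v$ has at most $t$ copies. A search from $v$ can visit $u$ only if $v$ sees $u$ and $\operatorname{dist}(v,u)\le t$. Let $f(\rho)$ count the copies within distance $\rho$ of $u$ that see $u$. Then $f(1)\le4$.

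Suppose that $v$ sees $u$ from distance $s\ge2$. Take $w$ on a shortest path between them, at distance $\lceil s/2\rceil$ from $u$. Then $w$ sees $u$. Moreover, $v$ lies in the ball of radius $\operatorname{dist}(w,u)$ around $w$, which has at most $4t$ copies. So $f(\rho)\le5t\,f(\lceil\rho/2\rceil)$, and
$$f(t)\le4(5t)^{\lceil\log t\rceil}=n^{o(1)}.$$
One priority thus changes the total cost and the number of open roots by $n^{o(1)}$. By bounded differences, both are w.h.p. within $N/\log^4n$ of their expectations. ∎

> **Algorithm 4.** Connectivity$(G)$
>
> 1. Set $B:=256$.
> 2. While $B<\log^2n$:
>    - (a) Let $t=\lceil\min\{2^{\sqrt B},\log^2n\}\rceil$. Put each edge in $E_1$ independently with probability $1/\sqrt B$.
>    - (b) Apply Lemma 7.1 to the edges $E_1$, and contract the classes in $G$.
>    - (c) Let $E_2$ be the edges of $G$ that leave a class that is not open. Apply Lemma 7.1 to the edges $E_2$, and contract the classes in $G$.
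>    - (d) Output and remove the isolated vertices. Set $B:=t$.
> 3. Apply Proposition 3.1.

**Lemma 7.2.** *Suppose that a phase starts with at most $N/B$ vertices. Then w.h.p. it uses $O(N)$ space and ends with at most $N/t$ vertices.*

*Proof.* W.h.p. $|E_1|\le2N/\sqrt B$. Every edge of $E_2$ joins two different components of $E_1$. We count such edges as in [10]. Reveal the sample edge by edge, and count an edge if its endpoints are not yet connected. Fewer than $N/B$ counted edges are sampled, and $N/B\ge n/\log^2n$. By a Chernoff bound, at most $2N/\sqrt B$ edges are counted w.h.p. This bounds $|E_2|$. Since $\log t\le\sqrt B+1$, both calls use $O(N)$ space.

Consider a class of the second call that is not open and contains no open class of the first call. All edges of $G$ leaving it belong to $E_2$, and it is a component of $E_2$. It therefore becomes isolated. The number of remaining vertices is at most the number of open classes in the two calls, which is at most
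$$\frac{8N}{t\sqrt B}+\frac{2N}{\log^4n}\le\frac Nt.\qquad∎$$

**Theorem 4.** *Connectivity in general graphs can be solved w.h.p. in $O(\log^*n)$ AMPC rounds with $O(m+n)$ total space.*

*Proof.* Algorithm 4 merges only vertices of the same component. The hypothesis of Lemma 7.2 holds initially and is preserved. For $B\ge256$, two phases raise $B$ to at least $\min\{2^B,\log^2n\}$, so there are $O(\log^*n)$ phases. At most $N/\log^2n$ vertices then remain, and Proposition 3.1 uses $O(N)$ space. ∎

## 8 Conclusion and Open Problems

Adaptive queries make the 2-Cycle problem easy. Labelling many cycles in linear space still takes $\alpha(n)\pm O(1)$ rounds for pointer-based algorithms. The upper bound extends to forests and, up to a constant factor, to graphs excluding a fixed minor.

Three questions remain. Can the pointer restriction be removed from Theorem 2? Does a similar lower bound hold for forests, where leaves may help to break symmetry? And can $O(\alpha(n))$ rounds be achieved on general graphs, where a Voronoi cell may have many neighbors?
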